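\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Cp}{\mathbb C^d_{>+}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\uR}{\underline R}
\newcommand{\uH}{\underline H}
\newcommand{\tr}{^{\top}}
\newcommand{\ks}{\kappa_*}
\newcommand{\eps}{\varepsilon}

\title{Does correlation ambiguity force under-diversification?\\
Robust plug-in rules and the price of learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

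\begin{abstract}
In the dynamic mean-variance model of Pham, Wei and Zhou, ambiguity about correlations
leads to an optimal strategy that may hold a single asset. We ask whether robustness
requires this. Our ambiguity sets are time-independent, with known volatilities, a compact
convex set of correlations, and ellipsoids for the drifts. In continuous time the answer is
no. Inserting the realized correlation into the portfolio formula attains the max-min value
exactly and, if the true correlation is constant, guarantees the same Sharpe ratio as knowing
it. A moving average of past correlations, started at a worst case, is max-min optimal for
all horizons, ambiguity sets and worst cases if and only if its kernel is geometrically
infinitely divisible. Exponential weights and their mixtures qualify, and no finite window
does. We then consider $n$ trading dates, under a condition that holds for a single ellipsoid
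and for rectangular sets. For large $n$ the optimal strategy is unique and never learns. If
the true correlation $\rho$ is constant and not a worst case, an investor who gives up
$\eps_n=o(1/n)$ of her guarantee must stay close to this strategy for
$(1+o(1))\log(1/(n\eps_n))/I(\rho)$ dates. One rule switches to the known-correlation
portfolio at that time, for all such $\rho$. The rate $I(\rho)$ is the least relative entropy
with respect to a Gaussian mixture whose mean parameter is a worst case.
\end{abstract}

\section{Introduction}

Investors hold far fewer assets than mean-variance theory recommends, and ambiguity aversion
is one of the accepted explanations. In one-period models, ambiguity about expected returns
can exclude assets from the portfolio \cite{GUW}. So can ambiguity about correlations, to the
point where one asset is left \cite{LZ,JLTZ}; see \cite{LL} for recent concentration results
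under general dependence uncertainty.

Correlation ambiguity was brought to continuous time in \cite{FPW,IP}. Pham, Wei and Zhou
\cite{PWZ} treat drifts and correlations jointly, for any number of assets. Their separation
principle says that it is optimal to act as in the model with the smallest risk premium. They
compute this model, find that the resulting portfolio is often under-diversified, and measure
the loss of Sharpe ratio when the true model is a different one.

This exhibits one optimal strategy, and that strategy ignores the correlations revealed by
prices. There is an apparent reason to ignore them: the priors allow the correlation to jump
at any time, so its past says nothing about its future. Our purpose is to decide whether this
reason is valid. \emph{Can an investor estimate correlations, diversify accordingly, and keep
her whole worst-case guarantee? With which estimators? And if prices are seen only at finitely
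many dates, how much of the guarantee must she give up?}

Several earlier works bear on these questions.
\begin{itemize}
\item Robust problems can have many solutions, some of them dominated \cite{IT}. In robust
utility maximization, the optimal strategies of \cite{MPZ} depend on the instantaneous density
of the quadratic variation. The idea that a robust investor may use observed volatility is thus
known. An estimator, however, lags behind the current value, and the prior can exploit the lag.
\item Fictitious play has no regret in continuous time \cite{MSS,Harris}. The identity behind
this fact gives our first theorem. The second uses the link between convexity inequalities and
positive resolvents, familiar from potential theory, feedback stability \cite{ZF} and Volterra
equations \cite{CN}.
\item For bounded, fully observed payoffs, a very small loss against a benchmark can buy a small
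regret \cite{KP,Koolen}. In our problem the correlation is seen only through noise, and the
criterion is not additive. We use reverse information projections and the associated test
martingales \cite{Li,GHK}, and a change of measure in the manner of \cite{LR}.
\end{itemize}

The contributions of the paper are the following. All of them concern the time-independent
ambiguity sets of assumption {\bf (H$\Theta$)} below.

(1) In continuous time, the plug-in rule based on the realized correlation is exactly max-min
optimal. Under a constant correlation it guarantees the best Sharpe ratio that could be
guaranteed by knowing that correlation (Theorem \ref{thm:realized}). If the drift is known and
the strategy of \cite{PWZ} holds one asset, the plug-in rule dominates it
(Proposition \ref{prop:dom}).

(2) We determine all moving averages that are max-min optimal for every horizon, ambiguity set
and initial worst case. They are those whose kernel is geometrically infinitely divisible
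(Theorem \ref{thm:kernel}).

(3) With $n$ dates, and under a further condition {\bf (HC)}, the optimum is unique for large
$n$ (Theorem \ref{thm:unique}). For every tolerance $\eps_n=o(1/n)$ we find the sharp date at
which the investor can leave it, and one rule attains this date in all constant models
(Theorem \ref{thm:cutoff}). In the one-asset regime with known drift, this gives the exact
trade-off between the guarantee and the Sharpe ratio (Theorem \ref{thm:sharpe}).

The main results are (2) and (3). To our knowledge, neither has a counterpart in the literature
on robust portfolio choice.

Part I contains the theory: the model is in Section 2, continuous observation in Section 3, and
discrete observation in Section 4. Part II turns to diversification in Section 5 and to Sharpe
ratios in Section 6. The remaining proofs are in the Appendix.

\section*{Part I: Theoretical developments}

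\section{Problem formulation}

\subsection{Model uncertainty setting}

There are $d\ge2$ risky assets with known volatilities $\sigma_i>0$, and the interest rate is
zero. For $\rho=(\rho_{ij})_{i<j}$, let $\Sigma(\rho)$ be the symmetric matrix with diagonal
entries $\sigma_i^2$ and off-diagonal entries $\sigma_i\sigma_j\rho_{ij}$. Let $\Cp$ be the open
convex set of $\rho$ for which it is positive definite. The risk premium of $\theta=(b,\rho)$ is
$R(\theta)=b\tr\Sigma(\rho)^{-1}b$.

We use the ambiguity sets of \cite[Section 4]{PWZ}. Given $\hat b\in\R^d$, a partition
$J_1,\dots,J_p$ of the assets and levels $\delta_l\ge0$, put
\begin{align*}
\Delta(\rho)&=\{b:\ (b-\hat b)_{J_l}\tr\Sigma_{J_l}(\rho)^{-1}(b-\hat b)_{J_l}\le\delta_l^2,\
l=1,\dots,p\},\\
\Theta&=\{(b,\rho):\ \rho\in\Gamma,\ b\in\Delta(\rho)\},
\end{align*}
where $\Sigma_{J}$ is the principal submatrix indexed by $J$. We assume throughout:

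\medskip
\noindent{\bf (H$\Theta$)} \ $\Gamma\subset\Cp$ is nonempty, compact and convex, and
$R^*:=\min_\Theta R>0$.
\medskip

\noindent The set $\Theta$ is compact, and it is convex because
$(x,\Sigma)\mapsto x\tr\Sigma^{-1}x$ is convex. We say that the drift is known if all
$\delta_l$ vanish.

Cumulated returns are given by the canonical process $B$ on the continuous paths
$[0,T]\to\R^d$ starting at $0$, with its natural filtration. A \emph{prior} is a law $\P$ under
which $B$ is a semimartingale with drift $b_t\,dt$ and covariation $\Sigma(\rho_t)\,dt$, for a
progressively measurable $\theta_t=(b_t,\rho_t)\in\Theta$. The covariation can be constructed
path by path \cite{Kar}. Its left derivative therefore yields one progressively measurable,
$\Gamma$-valued version of $(\rho_t)$ that is valid under all priors. We always use this
version.

\subsection{Robust mean-variance problem}

A strategy is a progressively measurable $\R^d$-valued process $\alpha$ with
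$\sup_\P\E_\P\int_0^T|\alpha_t|^2dt<\infty$. Its wealth is $X_t=x_0+\int_0^t\alpha_s\tr dB_s$.
For $\lambda>0$, set
\[
J(\alpha,\P)=\E_\P[X_T]-\lambda\Var_\P(X_T),\qquad J_{wc}(\alpha)=\inf_\P J(\alpha,\P),\qquad
V_0=\sup_\alpha J_{wc}(\alpha).
\]
We call $\alpha$ optimal if $J_{wc}(\alpha)=V_0$. Its Sharpe ratio is
$\SR(\alpha,\P)=(\E_\P X_T-x_0)/\Var_\P(X_T)^{1/2}$, with $0/0=0$.

For any target $c>x_0$ and $\Lambda_t=c-X_t$, direct expansion gives
\begin{gather}
J(\alpha,\P)=c-\frac1{4\lambda}-\lambda\E_\P[\Lambda_T^2]
+\lambda\Big(\E_\P[\Lambda_T]-\frac1{2\lambda}\Big)^2, \label{eq:J}\\
\min_{a\in\R}\E_\P\big[(1-a(X_T-x_0))^2\big]=\frac1{1+\SR(\alpha,\P)^2}. \label{eq:SRid}
\end{gather}
If $\E_\P[\Lambda_T^2]<\Lambda_0^2$, then $\E_\P X_T>x_0$. Taking $a=1/\Lambda_0$, we get for
$K>0$
\begin{equation}\label{eq:SR}
\E_\P[\Lambda_T^2]\le e^{-K}\Lambda_0^2\quad\Longrightarrow\quad
\SR(\alpha,\P)\ge(e^K-1)^{1/2}.
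\end{equation}

\subsection{Known correlation and the worst case}

Let $H(\pi,\theta)=2\pi\tr b-\pi\tr\Sigma(\rho)\pi$, so that $R(\theta)=\max_\pi H(\pi,\theta)$.
Let $\underline b(\rho)$ be the unique minimizer of $R(\cdot,\rho)$ on $\Delta(\rho)$, and put
\[
\uR(\rho)=R(\underline b(\rho),\rho),\qquad \kappa(\rho)=\Sigma(\rho)^{-1}\underline b(\rho).
\]
Thus $\kappa(\rho)$ is the portfolio of an investor who knows $\rho$ and doubts only the drift.
We write $\Theta^*=\arg\min_\Theta R$ and $\Gamma^*=\arg\min_\Gamma\uR$ for the sets of worst
cases.

\begin{Lemma}\label{lem:tangent}
On $\Cp$, the map $\kappa$ is continuous, and $\uR$ is convex and $C^1$. For $y\in\Cp$ and
$\theta=(b,\rho)\in\Theta$,
\begin{equation}\label{eq:tangent}
H(\kappa(y),\theta)\ \ge\ \uR(y)+\nabla\uR(y)\cdot(\rho-y).
\end{equation}
The map $\kappa$ takes a single value $\ks$ on $\Gamma^*$, and $H(\ks,\cdot)\ge R^*$ on $\Theta$.
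\end{Lemma}
\noindent{\bf Proof.} See Appendix \ref{app:tangent}.

\medskip
The separation principle \cite[Section 3]{PWZ} states that
\begin{equation}\label{eq:V0}
V_0=x_0+\frac{e^{R^*T}-1}{4\lambda},\quad\text{and}\quad
\alpha^*_t=(c-X_t)\ks\ \text{ is optimal, where }\ c=x_0+\frac{e^{R^*T}}{2\lambda}.
\end{equation}
Under-diversification means that some coordinates of $\ks$ vanish, and anti-diversification
that only one does not. We also recall from \cite{ZL} that in the model with constant parameter
$\theta$ the mean-variance optimum is unique, and the largest Sharpe ratio is
$(e^{R(\theta)T}-1)^{1/2}$.

\section{Robust plug-in rules}

An \emph{estimator} is a progressively measurable $\Gamma$-valued process $y$ whose paths are
continuous on $(0,T]$. Its \emph{plug-in rule} is
\[
\alpha_t=(c-X_t)\,\kappa(y_t),
\]
with $c$ as in \eqref{eq:V0}. The simplest estimator is the realized correlation
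$\bar\rho_t=t^{-1}\int_0^t\rho_s\,ds$, whose entries are
$\langle B^i,B^j\rangle_t/(\sigma_i\sigma_jt)$.

\begin{Theorem}[Realized correlation]\label{thm:realized}
The plug-in rule $\bar\alpha$ of $\bar\rho$ is optimal, and $J(\bar\alpha,\P)>V_0$ whenever
$\P(\bar\rho_T\notin\Gamma^*)>0$. Fix $\rho\in\Gamma$. Under every prior with
$\rho_t\equiv\rho$, the rule holds a positive multiple of $\kappa(\rho)$ at all times $t>0$, and
\[
\SR(\bar\alpha,\P)\ \ge\ \big(e^{\uR(\rho)T}-1\big)^{1/2}.
\]
No strategy guarantees a larger Sharpe ratio over these priors.
\end{Theorem}

To track a moving correlation one must forget old data. Let $f$ be a probability density on
$(0,\infty)$, fix $\rho^*\in\Gamma^*$, and set
\begin{equation}\label{eq:MA}
\rho^f_t=\int_0^tf(s)\,\rho_{t-s}\,ds+\rho^*\int_t^\infty f(s)\,ds .
\end{equation}
The missing history before time $0$ is thus filled with the worst case.

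The density $f$ is \emph{geometrically infinitely divisible}, or compound-exponential
\cite{SvH}, if it is the density of a subordinator evaluated at an independent standard
exponential time. Equivalently, its Laplace transform is $\hat f=1/(1+\Phi)$ for a Bernstein
function $\Phi$, that is, a nonnegative function with completely monotone derivative.

\begin{Theorem}[Robust moving averages]\label{thm:kernel}
The following are equivalent.
\begin{itemize}
\item[(i)] The plug-in rule of $\rho^f$ is optimal for every $T$, every $\Theta$ satisfying
{\bf (H$\Theta$)} and every $\rho^*\in\Gamma^*$.
\item[(ii)] It is optimal for every $T$ in the two-asset market with $\sigma_1=\sigma_2=1$,
$b_1=1$, $b_2\in[-2,0]$, $\Gamma=[-\frac12,\frac12]$ and $\rho^*=0$.
\item[(iii)] $f$ is geometrically infinitely divisible.
\end{itemize}
In this case, under every prior whose correlation path is deterministic, the Sharpe ratio of the
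rule is at least $\big(\exp\int_0^T\uR(\rho^f_t)\,dt-1\big)^{1/2}$.
\end{Theorem}

\noindent{\bf Interpretation.} The estimate can leave the worst case only if the correlation has
been favorable for some time. During that time the investor earns more than $R^*$. If the
correlation then turns against her, she loses while the estimate catches up. Condition (iii)
ensures that the earlier gain always covers this loss.

\begin{Remark}
The exponential kernel $\gamma e^{-\gamma s}$ satisfies (iii), with $\Phi(z)=z/\gamma$. So does
every mixture of exponential kernels, since the reciprocal of a Stieltjes function is a Bernstein
function \cite[Theorem 7.3]{SSV}. No kernel with bounded support does, since a nonzero
subordinator at an exponential time is unbounded. Condition (iii) is preserved when $f$ is
replaced by $\gamma f(\gamma\,\cdot)$. As $\gamma\to\infty$, the Sharpe ratio bound tends to
$(\exp\int_0^T\uR(\rho_t)dt-1)^{1/2}$.
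\end{Remark}

\begin{Remark}
Drift ambiguity behaves differently. If $\Gamma$ is a singleton, all priors are equivalent. An
optimal strategy is optimal in the worst-case model, so it equals $\alpha^*$. Assets excluded by
drift ambiguity alone are therefore excluded by every optimal strategy.
\end{Remark}

The proofs start from the computation in Step 2 of the proof of the separation principle in
\cite{PWZ}, applied to a random portfolio direction.

\begin{Lemma}\label{lem:verif}
The plug-in rule of an estimator $y$ is a strategy. If
$\int_0^TH(\kappa(y_t),\theta_t)\,dt\ge K$ holds $\P$-a.s.\ for a constant $K$, then
$\E_\P[\Lambda_T^2]\le e^{-K}\Lambda_0^2$. The conclusion is strict if the hypothesis is strict
with positive probability. For $K=R^*T$ it gives $J(\alpha,\P)\ge V_0$, again strictly in that
case.
\end{Lemma}

\begin{proof}
The process $\pi_t=\kappa(y_t)$ is bounded, and continuous on $(0,T]$. Hence
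$\int_0^t\pi\tr dB$ has a version common to all priors: use \cite{Kar} on $[2^{-j},t]$ and let
$j\to\infty$. Then
\[
\Lambda_t=\Lambda_0\exp\Big(-\int_0^t\pi_s\tr dB_s-\frac12\int_0^t\pi_s\tr\Sigma(\rho_s)\pi_s\,ds\Big)
\]
is positive, and its second moments are bounded uniformly in $t$ and $\P$. Moreover
\[
\Lambda_T^2=\Lambda_0^2\,M_T\exp\Big(-\int_0^TH(\pi_t,\theta_t)\,dt\Big),
\]
where $M$, the stochastic exponential of $-2\int\pi\tr(dB-b\,dt)$, is a positive martingale. Take
expectations. The last claim follows from \eqref{eq:J}, because
$c-\frac1{4\lambda}-\lambda e^{-R^*T}\Lambda_0^2=V_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:realized}]
The function $t\,\uR(\bar\rho_t)$ is Lipschitz and vanishes at $0+$. Its derivative is a.e.\
$\uR(\bar\rho_t)+\nabla\uR(\bar\rho_t)\cdot(\rho_t-\bar\rho_t)$. By \eqref{eq:tangent},
\[
\int_0^TH(\kappa(\bar\rho_t),\theta_t)\,dt\ \ge\ T\,\uR(\bar\rho_T)\ \ge\ R^*T .
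\]
Lemma \ref{lem:verif} and \eqref{eq:SR} give all the claims about $\bar\alpha$. The last claim
follows by considering the constant model $(\underline b(\rho),\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Functions of time are extended by zero to $t<0$.

\medskip\noindent$\bullet$ {\it Step 1: (iii) implies (i) and the Sharpe ratio bound.}
Fix a path. Put $a_t=(\rho_t-\rho^*)1_{[0,T]}(t)$ and $x=f*a$, so that $\rho^f=\rho^*+x$. The
function $\phi(\cdot)=\uR(\rho^*+\cdot)-R^*$ is convex and nonnegative on $\Gamma-\rho^*$, and
$\phi(0)=0$. We claim that
\begin{equation}\label{eq:passive}
\int_0^T\nabla\phi(x_t)\cdot(a_t-x_t)\,dt\ \ge\ 0 .
\end{equation}

First replace $f$ by the probability measure $\nu$ with Laplace transform
$1/(1+\int(1-e^{-zs})\Pi(ds))$, where $\Pi$ is a finite measure on $[0,\infty)$. The measure
$(1+|\Pi|)\nu-\Pi*\nu$ is the unit mass at $0$. So $x=\nu*a$, which takes values in
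$\Gamma-\rho^*$, satisfies
\[
a_t-x_t=\int(x_t-x_{t-s})\,\Pi(ds).
\]
By convexity, the left side of \eqref{eq:passive} is at least
\[
\int\!\!\int_0^T\big(\phi(x_t)-\phi(x_{t-s})\big)\,dt\,\Pi(ds)
=\int\!\!\int_{(T-s)^+}^T\phi(x_t)\,dt\,\Pi(ds)\ \ge\ 0 .
\]

In general, let $\Pi_j$ be $j$ times the law of the subordinator at time $1/j$. The corresponding
$\nu_j$ has transform $1/(1+j(1-e^{-\Phi/j}))$, so it converges weakly to $f(s)ds$. Then
$\nu_j*a\to f*a$ in $L^1[0,T]$. This is clear for continuous $a$ with compact support, and it
extends because the convolutions are contractions of $L^1$. As $\nabla\phi$ is bounded and
continuous, \eqref{eq:passive} passes to the limit.

From \eqref{eq:tangent} and \eqref{eq:passive},
\[
\int_0^TH(\kappa(\rho^f_t),\theta_t)\,dt\ \ge\ \int_0^T\uR(\rho^f_t)\,dt\ \ge\ R^*T.
\]
We conclude by Lemma \ref{lem:verif} and \eqref{eq:SR}.

\medskip\noindent$\bullet$ {\it Step 2: the two-asset market.}
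The market in (ii) has $p=2$, $\hat b=(1,-1)$, $\delta_1=0$ and $\delta_2=1$. Since
$R(b,y)=1+(b_2-y)^2/(1-y^2)$, we find for $y\in\Gamma$
\[
\uR(y)=\frac1{1-(y^+)^2},\qquad \kappa(y)=\frac{(1,-y^+)}{1-(y^+)^2}.
\]
Thus $R^*=1$ and $0\in\Gamma^*$, so (i) implies (ii).

Assume (ii). Let $a$ be a bounded Borel function supported in $[0,T]$, and let $x=f*a$. For small
$\eps>0$ consider the prior with $b=(1,0)$ and $\rho_t=\eps a_t$. Then
$\pi_t=\kappa(\eps x_t)$ is deterministic, and
\[
\pi_t\tr b=1+O(\eps^2),\qquad H(\pi_t,\theta_t)=1+\eps^2x_t^+(2a_t-x_t)+O(\eps^4).
\]
We have $\E\Lambda_T=\Lambda_0e^{-\int\pi\tr b}$ and $\E\Lambda_T^2=\Lambda_0^2e^{-\int H}$, with
$\Lambda_0=e^T/(2\lambda)$. So \eqref{eq:J} gives
\[
J-V_0=\frac{e^T}{4\lambda}\,\eps^2\int_0^Tx_t^+(2a_t-x_t)\,dt+O(\eps^4).
\]
Optimality forces $\int x^+a\ge0$. Let $A$ denote convolution by $f$, a contraction of
$L^2(0,\infty)$. Since $T$ is arbitrary, density gives
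\begin{equation}\label{eq:BD}
\langle(Aa)^+,a\rangle\ \ge\ 0\qquad\text{for all }a\in L^2(0,\infty).
\end{equation}

\medskip\noindent$\bullet$ {\it Step 3: \eqref{eq:BD} implies (iii).}
Adding \eqref{eq:BD} for $a$ and for $-a$ gives $\langle Aa,a\rangle\ge0$. Hence
$\mathrm{Id}+\gamma A$ is invertible for each $\gamma>0$. Given $u\le0$ in $L^2$, let
$a=(\mathrm{Id}+\gamma A)^{-1}u$ and $x=Aa$. Then
\[
0\le\langle x^+,a\rangle=\langle x^+,u\rangle-\gamma\|x^+\|^2,
\]
so $x\le0$. Therefore $A(\mathrm{Id}+\gamma A)^{-1}$ preserves positivity.

Apply this operator to $u_j=j1_{[0,1/j]}$ and take Laplace transforms. We see that
$\hat u_j\hat f/(1+\gamma\hat f)$ is completely monotone. Completely monotone functions and
Bernstein functions are both closed under finite pointwise limits \cite[Chapters 1 and 3]{SSV}.
Put $\Phi=1/\hat f-1\ge0$ and $q=1+\gamma$. Letting $j\to\infty$ shows that $1/(q+\Phi)$ is
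completely monotone. Hence
\[
\frac{q\Phi}{q+\Phi}=q-\frac{q^2}{q+\Phi}
\]
is a Bernstein function. So is its limit $\Phi$ as $q\to\infty$.
\end{proof}

\section{Finitely many dates and the price of learning}

Prices are now observed and traded at intervals $h=T/n$, and the parameters are constant between
dates. Let $\xi_1,\dots,\xi_n$ be the returns and $\mathcal G_k=\sigma(\xi_1,\dots,\xi_k)$. Under
a prior, $\xi_{k+1}$ has conditional law $\mathcal N(hb_k,h\Sigma(\rho_k))$ given $\mathcal G_k$,
where $(b_k,\rho_k)\in\Theta$ is $\mathcal G_k$-measurable. We write $\P^\theta$ for the prior
with constant parameter $\theta$.

A strategy is an adapted sequence $(\alpha_k)_{0\le k<n}$ with
$\sup_\P\E_\P|\alpha_k|^2<\infty$, and $X_{k+1}=X_k+\alpha_k\tr\xi_{k+1}$. The criteria $J$,
$J_{wc}$ and $\SR$ now refer to $X_n$. The value is denoted by $V_n$, and $\alpha$ is
\emph{$\eps$-optimal} if $J_{wc}(\alpha)\ge V_n-\eps$. In this section we also assume:

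\medskip
\noindent{\bf (HC)} \ $\ks\tr b\ \ge\ R^*\ \ge\ \ks\tr\Sigma(\rho)\ks$ \ for all
$(b,\rho)\in\Theta$.

\begin{Lemma}\label{lem:HC}
Condition {\bf (HC)} holds if $p=1$ (in particular if the drift is known), if $p=d$, or if
$\Gamma$ is a product of intervals. It implies
$\Theta^*=\{(b,\rho)\in\Theta:\ b=\Sigma(\rho)\ks\}$.
\end{Lemma}
\noindent{\bf Proof.} See Appendix \ref{app:tangent}.

\medskip
Put $w=(1+hR^*)^{-1}$, $c_n=x_0+w^{-n}/(2\lambda)$ and $\Lambda_k=c_n-X_k$.

\begin{Theorem}[Uniqueness]\label{thm:unique}
Assume {\bf (HC)}. For all large $n$, $V_n=x_0+(w^{-n}-1)/(4\lambda)$, and
$\alpha^*_k=w\Lambda_k\ks$ is the only optimal strategy, up to null sets.
\end{Theorem}

From now on $\alpha_k^*$, $X_k^*$ and $\Lambda_k^*$ denote the resulting functions of the returns.
To describe nearly optimal strategies, let $\varphi_\rho$ be the density of
$\mathcal N(0,\Sigma(\rho))$. For a probability measure $\mu$ on $\Theta$, let
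$\varphi_\mu=\int\varphi_{\rho'}\,\mu(db',d\rho')$. Let $\mathcal M$ be the set of those $\mu$
whose mean lies in $\Theta^*$, and define
\begin{equation}\label{eq:I}
I(\rho)=\min_{\mu\in\mathcal M}\KL(\varphi_\rho\,|\,\varphi_\mu),\qquad
\KL(\varphi_\rho\,|\,\varphi_\mu)=\int\varphi_\rho\log\frac{\varphi_\rho}{\varphi_\mu}.
\end{equation}
The set $\mathcal M$ is convex and weakly compact, and $|\log\varphi_\mu(z)|\le C(1+|z|^2)$. So
the minimum is attained and finite. If it is zero, comparing covariances gives
$\rho\in\Gamma^*$. Hence $I>0$ on $\Gamma\setminus\Gamma^*$.

\begin{Theorem}[The date of diversification]\label{thm:cutoff}
Assume {\bf (HC)}. Let $\eps_n>0$ with $n\eps_n\to0$, and put $L_n=\log(1/(n\eps_n))$.
\begin{itemize}
\item[(i)] Let $\alpha^n$ be any $\eps_n$-optimal strategies. For every
$\theta=(b,\rho)\in\Theta$ with $\rho\notin\Gamma^*$ and every $\eta\in(0,1)$,
\[
\sum_{k\le(1-\eta)L_n/I(\rho)}|\alpha^n_k-\alpha^*_k|^2\ \longrightarrow\ 0
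\qquad\text{in $\P^\theta$-probability.}
\]
\item[(ii)] There are strategies $\tilde\alpha^n_k=w\Lambda_k\pi^n_k$, $\eps_n$-optimal for all
large $n$, such that for all these $\theta$ and $\eta$,
\[
\max_{k\ge(1+\eta)L_n/I(\rho)}|\pi^n_k-\kappa(\rho)|\ \longrightarrow\ 0
\qquad\text{in $\P^\theta$-probability.}
\]
\end{itemize}
Here $0\le k<n$, and an empty maximum is zero.
\end{Theorem}

\noindent{\bf Interpretation.} Discrete observation restores the under-diversified portfolio, but
only for an investor who insists on extreme precision. A tolerance $n^{-a}$ with $a>1$ ties her
to it for about $(a-1)\log n/I(\rho)$ of the $n$ dates. She is tied to it for a positive fraction
of the horizon only if her tolerance is exponentially small in $n$.

\begin{Remark}
One might expect the rate to be the relative entropy with respect to the nearest worst-case model.
It can be strictly smaller (Proposition \ref{prop:two}). A parameter that is redrawn at each date,
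and is a worst case only on average, is just as bad for the investor and can be harder to tell
from $\rho$.
\end{Remark}

In the rest of this section $C$ denotes constants that do not depend on $n$. Put
$Z_k=(\xi_k-h\hat b)/\sqrt h$. Let $\Q_\mu$ be the law of the returns when the parameters are
drawn independently from $\mu$. It is an average of priors with deterministic parameters. Let
$\hat\Q_\mu$ be the same law with every drift replaced by $\hat b$, under which the $Z_k$ are
independent with density $\varphi_\mu$. For each $r\in(0,1)$ and every event $E$,
\begin{equation}\label{eq:drift}
\Q_\mu(E)\le C_r\,\hat\Q_\mu(E)^r,\qquad \hat\Q_\mu(E)\le C_r\,\Q_\mu(E)^r .
\end{equation}
Indeed, for a fixed parameter sequence the likelihood ratio of the change of drift is lognormal
with bounded parameters. Apply H\"older's inequality, and then average using Jensen's inequality.

If $\alpha_k=w\Lambda_k\pi_k$, then $\Lambda_{k+1}=\Lambda_k(1-w\pi_k\tr\xi_{k+1})$. Under the
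parameter $\theta$, the second moment of this factor is
\begin{equation}\label{eq:q}
q(\pi,\theta)=(1-hw\pi\tr b)^2+hw^2\pi\tr\Sigma(\rho)\pi=1-hH(\pi,\theta)+h^2P_h(\pi,\theta),
\end{equation}
where $P_h$ is a quadratic polynomial in $\pi$ with bounded coefficients. For large $n$,
{\bf (HC)} gives $0\le1-hw\ks\tr b\le w$. Hence
\begin{equation}\label{eq:qstar}
q(\ks,\theta)\le w^2+hw^2R^*=w,\qquad\theta\in\Theta .
\end{equation}

\begin{Lemma}\label{lem:growth}
Let $v_n=x_0+(w^{-n}-1)/(4\lambda)$. For large $n$, every $\mu\in\mathcal M$ and every strategy
$\alpha$,
\[
\E_{\Q_\mu}\sum_{k<n}|\alpha_k-\alpha^*_k|^2\ \le\ Cn\,\big(v_n-J_{wc}(\alpha)\big).
\]
\end{Lemma}

\begin{proof}
Both inequalities of {\bf (HC)} are equalities at the mean of $\mu$, and hence on its support. Let
$\P$ be a prior with deterministic parameters in this support. Then
$\E_\P\Lambda_n^*=\Lambda_0w^n=1/(2\lambda)$ and $\E_\P(\Lambda_n^*)^2=\Lambda_0^2w^n$, so
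$J(\alpha^*,\P)=v_n$. With $\beta_k=\alpha_k-\alpha_k^*$ and $D_k=X_k-X_k^*$, it follows that
\begin{equation}\label{eq:expand}
J(\alpha,\P)=v_n+2\lambda\E_\P[\Lambda^*_nD_n]-\lambda\Var_\P(D_n).
\end{equation}

Let $\bar R=\max_\Theta R$, so that $(\beta\tr b)^2\le\bar R\,\beta\tr\Sigma(\rho)\beta$ on
$\Theta$. Use the inequality $\Var(U+V)\ge(1-s)\Var(U)-s^{-1}\E V^2$ with $s=2h\bar R$:
\begin{align*}
\Var_\P(D_{k+1})&=\Var_\P(D_k+h\beta_k\tr b_k)+h\,\E_\P[\beta_k\tr\Sigma(\rho_k)\beta_k]\\
&\ge(1-2h\bar R)\Var_\P(D_k)+\tfrac h2\,\E_\P[\beta_k\tr\Sigma(\rho_k)\beta_k].
\end{align*}
Iterating gives $\E_\P\sum_k|\beta_k|^2\le Cn\Var_\P(D_n)$.

Under $\Q_\mu$ the returns are independent, and by Lemma \ref{lem:HC}
\[
\E_{\Q_\mu}[(1-w\ks\tr\xi_k)\,\xi_k]=hw\int(b-\Sigma(\rho)\ks)\,d\mu=0 .
\]
Hence $\E_{\Q_\mu}[\Lambda_n^*\beta_k\tr\xi_{k+1}]=0$ for each $k$, and
$\E_{\Q_\mu}[\Lambda^*_nD_n]=0$. Averaging \eqref{eq:expand} over the parameter sequence completes
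the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By \eqref{eq:qstar} and \eqref{eq:J}, $J_{wc}(\alpha^*)\ge v_n$. Apply Lemma \ref{lem:growth} with
$\mu$ a point mass in $\Theta^*$. It gives $V_n=v_n$, and it gives uniqueness because all priors
are equivalent to Lebesgue measure.
\end{proof}

The strategy in Theorem \ref{thm:cutoff}(ii) pairs statistical tests with small trades that pay
for them. A \emph{test of order $m$} is a pair $(F,v)$, with $F:\R^d\to[1/m,m]$ Borel and
$v\in\R^d$, $|v|\le m$, such that
\begin{equation}\label{eq:test}
\int F\varphi_{\rho'}\ \le\ 1-\frac1m+2v\tr\big(b'-\Sigma(\rho')\ks\big)
\qquad\text{for all }(b',\rho')\in\Theta .
\end{equation}
A test of order $m$ also has every larger order.

\begin{Lemma}\label{lem:tests}
There is a sequence of tests $(F_j,v_j)_{j\ge1}$, each of some finite order, such that
$\sup_j\int\varphi_\rho\log F_j\ge I(\rho)$ for every $\rho\in\Gamma$.
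\end{Lemma}
\noindent{\bf Proof.} See Appendix \ref{app:tests}.

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
By \eqref{eq:drift} for a point mass, it suffices to prove both convergences when $b=\hat b$. The
$Z_k$ are then independent with density $\varphi_\rho$ under $\P^\theta$.

\medskip\noindent$\bullet$ {\it Step 1: proof of (i).}
Let $\mu$ attain \eqref{eq:I}. Let $k_n$ be the last index in the sum, and let
$E_n\in\mathcal G_{k_n}$ be the event that the sum exceeds a fixed positive number. Lemma
\ref{lem:growth} and Markov's inequality give $\Q_\mu(E_n)\le Ce^{-L_n}$. So
$\hat\Q_\mu(E_n)\le Ce^{-(1-\eta/4)L_n}$ by \eqref{eq:drift}. With
$\ell_n=\sum_{k=1}^{k_n}\log(\varphi_\rho/\varphi_\mu)(Z_k)$,
\[
\P^\theta(E_n)\le\P^\theta\big(\ell_n>(1-\eta/2)L_n\big)+e^{(1-\eta/2)L_n}\,\hat\Q_\mu(E_n).
\]
The second term tends to zero. So does the first, by the law of large numbers, since
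$k_n\to\infty$ and $k_nI(\rho)\le(1-\eta)L_n$.

\medskip\noindent$\bullet$ {\it Step 2: construction for (ii).}
Put $m=\lfloor\min(L_n,n)^{1/10}\rfloor$, which tends to infinity, and $\zeta=m^{-5}$. Let
$\mathcal T$ be the set of $j\le m$ such that $(F_j,v_j)$ has order $m$. Each $j$ belongs to
$\mathcal T$ for large $n$. We define $\pi_k=\pi_k^n$ together with a reserve $g_k$, in three
phases.

\emph{Phase 1.} For $j\in\mathcal T$, start from $g_0^j=e^{-L_n}/m^2$ and put
$s_k^j=\min(g_k^j,\zeta)$. Set
\[
\pi_k=\ks+\sum_{j\in\mathcal T}s_k^jv_j,\qquad
g^j_{k+1}=g^j_k+s^j_k\big(F_j(Z_{k+1})-1\big),\qquad g_k=\sum_{j\in\mathcal T}g_k^j .
\]
The phase ends at the first date $\tau$ with $g_\tau\ge3m$.

\emph{Phase 2.} Let $r(z)=(z_iz_j/(\sigma_i\sigma_j))_{i<j}$, and let $y_k$ be the Euclidean
projection on $\Gamma$ of $k^{-1}\sum_{i\le k}r(Z_i)$. From $\tau$ on, and as long as $g_k\ge2m$,
set
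\[
\pi_k=\kappa(y_k),\qquad g_{k+1}=g_k+[\chi_k(Z_{k+1})]_m-\frac1m .
\]
Here $\chi_k(z)=\uR(y_k)-R^*+\nabla\uR(y_k)\cdot(r(z)-y_k)$, and $[\,\cdot\,]_m$ is truncation to
$[-m,m]$.

\emph{Phase 3.} If the reserve falls below $2m$ in Phase 2, keep it constant and use $\pi_k=\ks$
until the end.

The $\pi_k$ are bounded uniformly in $n$, and $g_k\ge0$ throughout.

\medskip\noindent$\bullet$ {\it Step 3: the guarantee.}
We show that $w^{-k}\Lambda_k^2e^{hg_k}$ is a supermartingale under every prior, for large $n$.
Condition on $\mathcal G_k$. Write $\pi=\pi_k$ and $g_{k+1}-g_k=\psi(Z_{k+1})$, and let
$\theta'=(b',\rho')$ be the current parameter. We need $W\le w$, where
\[
W=\E\big[(1-w\pi\tr\xi_{k+1})^2e^{h\psi(Z_{k+1})}\,\big|\,\mathcal G_k\big].
\]
We have $\sqrt h\,\|\psi\|_\infty\le2m\sqrt h\le1$, and $e^{h\psi}\le1+h\psi+h^2\psi^2$. The factor
$(1-w\pi\tr\xi_{k+1})^2$ is within $C\sqrt h$ of $1$ in $L^1$. The law of $Z_{k+1}$ is within
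$C\sqrt h$ of $\varphi_{\rho'}$ in total variation. Therefore
\begin{equation}\label{eq:W}
W\le q(\pi,\theta')+h\int\psi\varphi_{\rho'}+Ch^{3/2}\|\psi\|_\infty .
\end{equation}

In Phase 1, let $S=\sum_js_k^j\le m^{-4}$ and $u=\pi-\ks$. Both $|u|$ and $\|\psi\|_\infty$ are at
most $mS$. By \eqref{eq:q}, \eqref{eq:qstar} and \eqref{eq:test},
\begin{align*}
q(\pi,\theta')&\le w-2h\,u\tr(b'-\Sigma(\rho')\ks)+Ch|u|^2+Ch^2|u|,\\
\int\psi\varphi_{\rho'}&\le-S/m+2u\tr(b'-\Sigma(\rho')\ks).
\end{align*}
The terms in $b'-\Sigma(\rho')\ks$ cancel in \eqref{eq:W}. Since $\sqrt h\le Cm^{-5}$, we obtain
\[
W\le w+hS\big(-m^{-1}+Cm^{-2}+Cm\sqrt h\big)\le w .
\]

In Phase 2, $\int r\varphi_{\rho'}=\rho'$, so \eqref{eq:tangent} gives
$\int\chi_k\varphi_{\rho'}\le H(\pi,\theta')-R^*$. The third absolute moments of $\chi_k$ are
uniformly bounded, so truncation changes this integral by at most $C/m^2$. By \eqref{eq:q} and
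\eqref{eq:W},
\[
W\le1-hR^*+h\big(-m^{-1}+Cm^{-2}+Cm\sqrt h\big)\le1-hR^*\le w .
\]
In Phase 3, $W\le w$ is \eqref{eq:qstar}.

Since $g_n\ge0$ and $hg_0\le T\eps_n/m$, every prior satisfies
$\E_\P\Lambda_n^2\le\Lambda_0^2w^ne^{T\eps_n/m}$. By \eqref{eq:J},
$J_{wc}(\tilde\alpha^n)\ge V_n-C\eps_n/m\ge V_n-\eps_n$ for large $n$.

\medskip\noindent$\bullet$ {\it Step 4: Phase 1 ends in time.}
We return to $\P^\theta$. Extend $(Z_k)$ to an infinite independent sequence, and run the
construction for all $k$. Let $\omega(g)=\log(g/\zeta)$ for $g\le\zeta$, and
$\omega(g)=g/\zeta-1$ for $g\ge\zeta$. This function is concave and at least $\log(g/\zeta)$. For
all $g,F>0$,
\[
\omega\big(g+\min(g,\zeta)(F-1)\big)-\omega(g)\ \ge\ \log F .
\]
For $g\le\zeta$ this follows from $\omega(gF)\ge\log(gF/\zeta)$. For $g>\zeta$ and $F\ge1$, the
left side equals $F-1$. For $g>\zeta$ and $F<1$, concavity bounds it below by
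$\omega(\zeta F)-\omega(\zeta)=\log F$.

Choose $j$ with $(1+\eta)\int\varphi_\rho\log F_j>I(\rho)$, and let
$k_n'=\lfloor(1+\eta)L_n/I(\rho)\rfloor$. We have $\omega(g_0^j)\ge-L_n$, and
$\omega(g^j_k)\le3m^6$ for $k<\tau$. So on $\{\tau>k_n'\}$,
\[
\sum_{k=1}^{k_n'}\log F_j(Z_k)\ \le\ L_n+3m^6=(1+o(1))L_n .
\]
By the law of large numbers, $\P^\theta(\tau>k'_n)\to0$.

\medskip\noindent$\bullet$ {\it Step 5: Phase 2 does not end.}
The increments of $g$ in Phase 1 are at most $m^{-3}$, so $\tau\ge m^4$. Fix a small $s>0$, and let
$\tau'$ be the first $k\ge m^4$ with $|y_k-\rho|>s$. The law of $(y_k)$ does not depend on $n$, and
$y_k\to\rho$ a.s. Hence $\P^\theta(\tau'<\infty)\to0$.

Let $a=(\uR(\rho)-R^*)/2>0$. For small $s$ and large $n$, the increments of $g$ in Phase 2 before
$\tau'$ have conditional mean at least $a$ and conditional variance at most $C$. Let $M_i$ be the
martingale formed by the first $i$ centered increments, stopped at $\tau'$ or at the end of
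Phase 2. The maximal inequality of H\'ajek, R\'enyi and Chow \cite{Chow} gives
\[
\P^\theta\big(|M_i|\ge m+ai\ \text{ for some }i\ge1\big)\le\sum_{i\ge1}\frac C{(m+ai)^2}
\le\frac C{am}\ \longrightarrow\ 0 .
\]
So, with probability tending to one, $\pi_k=\kappa(y_k)$ and $|y_k-\rho|\le s$ for all $k\ge\tau$.
Step 4 and the continuity of $\kappa$ give (ii).
\end{proof}

\paragraph{Conclusion of Part I.} The minimal risk premium determines the guarantee. With
continuous observation it does not determine the portfolio. With $n$ observations and a tolerance
$\eps_n=o(1/n)$, it determines the portfolio for about $L_n/I(\rho)$ dates and no longer.

\section*{Part II: Applications}

\section{Applications and examples}

\subsection{One ellipsoid and full diversification}

The case $p=1$ covers the two-asset and three-asset models of \cite[Section 4.2]{PWZ} with
time-independent bounds. Write $\delta=\delta_1$ and $S(\rho)=R(\hat b,\rho)^{1/2}$. Projecting the
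origin on the ellipsoid $\Delta(\rho)$, and using $R^*>0$, we get $S>\delta$ on $\Gamma$ and
\begin{equation}\label{eq:p1}
\uR(\rho)=(S(\rho)-\delta)^2,\qquad
\kappa(\rho)=\Big(1-\frac{\delta}{S(\rho)}\Big)\Sigma(\rho)^{-1}\hat b .
\end{equation}

\begin{Proposition}\label{prop:p1}
Let $p=1$. For $\rho\in\Gamma$ outside a Lebesgue-null set, no coordinate of $\kappa(\rho)$
vanishes. The minimum in \eqref{eq:I} may be taken over all probability measures on $\Gamma$ with
mean in $\Gamma^*$. In particular, $I$ does not depend on $\delta$.
\end{Proposition}
\noindent{\bf Proof.} See Appendix \ref{app:examples}.

\begin{Remark}[Financial interpretation]
Suppose that $\Gamma$ has nonempty interior. For almost every constant true correlation, the
optimal strategy $\bar\alpha$ holds all $d$ assets, in the Markowitz proportions. This is so
however large $\Gamma$ is. Ambiguity affects only the size of the position.
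\end{Remark}

\subsection{Anti-diversification}

\begin{Proposition}\label{prop:dom}
In continuous time, suppose that the drift is known and that $\ks$ has one nonzero coordinate. Then
$J(\alpha,\P)\ge J(\alpha^*,\P)$ for every optimal strategy $\alpha$ and every prior $\P$. For
$\alpha=\bar\alpha$ the inequality is strict whenever $\P(\bar\rho_T\notin\Gamma^*)>0$.
\end{Proposition}

\begin{proof}
The return of the traded asset has the same law under all priors. Hence $J(\alpha^*,\P)=V_0$ for
every $\P$. Apply the definition of optimality and Theorem \ref{thm:realized}.
\end{proof}

\noindent$\bullet$ {\bf Two-asset model.} Let the drift be known, with Sharpe ratios
$\hat\beta_i=\hat b_i/\sigma_i$ and $|\hat\beta_1|>|\hat\beta_2|$. Suppose that the Sharpe ratio
proximity $\varrho=\hat\beta_2/\hat\beta_1$ of \cite{PWZ} is interior to the interval $\Gamma$. Then
\[
\uR(\rho)=\hat\beta_1^2\Big(1+\frac{(\rho-\varrho)^2}{1-\rho^2}\Big),\qquad\Gamma^*=\{\varrho\},
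\]
and $\ks$ holds only the first asset.

\begin{Proposition}\label{prop:two}
In this model $I(\rho)<\KL(\varphi_\rho\,|\,\varphi_\varrho)$ for every $\rho\in\Gamma$ other than
$\varrho$. As $\rho\to\varrho$,
\[
I(\rho)=\frac{1+\varrho^2}{2(1-\varrho^2)^2}\,(\rho-\varrho)^2+O(|\rho-\varrho|^3).
\]
\end{Proposition}
\noindent{\bf Proof.} See Appendix \ref{app:examples}.

\begin{Remark}[Rolling windows]
The flat window $f=\ell^{-1}1_{[0,\ell]}$ already fails in this model. Take
$\rho_t=\varrho+\eps a_t$ and $x=f*a$. As the drift is known, \eqref{eq:tangent} is an equality. The
expansion in Step 2 of the proof of Theorem \ref{thm:kernel} then gives
\[
J-V_0=C_T\,\eps^2\int_0^Tx_t(2a_t-x_t)\,dt+O(\eps^3),\qquad C_T>0.
\]
For $a_t=\sin(3\pi t/(2\ell))$, the long-run average of $x_ta_t$ is $-1/(3\pi)$. So the rule is not
optimal when $T$ is large.
\end{Remark}

\section{Portfolio Sharpe ratio}

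Consider the numerical example of \cite[Section 5.2]{PWZ}, with $\hat\beta=(1.5,0.5)$, $T=2$ and
true correlation $0$. Let $\Gamma$ contain $0$ and $\varrho=1/3$. The Sharpe ratio of $\alpha^*$ is
$(e^{4.5}-1)^{1/2}\approx9.43$, and that of $\bar\alpha$ is $(e^{5}-1)^{1/2}\approx12.14$. The two
strategies have the same worst-case value. With finitely many dates there is a real trade-off, which
we now compute.

\begin{Theorem}[Guarantee against Sharpe ratio]\label{thm:sharpe}
In the setting of Theorem \ref{thm:cutoff}, suppose that $L_n/n\to L\in[0,\infty)$. For
$\theta=(b,\rho)\in\Theta$ with $\rho\notin\Gamma^*$, put
\[
\vartheta=\min\{1,L/I(\rho)\},\qquad K=T\big(\vartheta R^*+(1-\vartheta)\uR(\rho)\big).
\]
\begin{itemize}
\item[(i)] $\liminf_n\SR(\tilde\alpha^n,\P^\theta)\ge(e^K-1)^{1/2}$.
\item[(ii)] If the drift is known and $\ks$ has one nonzero coordinate, then all $\eps_n$-optimal
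strategies satisfy $\limsup_n\SR(\alpha^n,\P^\theta)\le(e^K-1)^{1/2}$.
\end{itemize}
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:sharpe}.

\paragraph{Conclusion of Part II.} In this model, the concentration and the loss of Sharpe ratio
attributed to correlation ambiguity can be avoided when the true correlation is constant. The cost
is zero in continuous time. With $n$ dates and under {\bf (HC)}, they are avoided asymptotically at
a cost smaller than any power of $1/n$. We have not considered trading costs, or noisy and
asynchronous prices, which could change this conclusion.

\appendix
\section{Proofs of some lemmas, propositions and theorems}

\subsection{Proofs of Lemmas \ref{lem:tangent} and \ref{lem:HC}}\label{app:tangent}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
Minimizing $H$ over $b\in\Delta(\rho)$ gives
\[
\uH(\pi,\rho)=2\pi\tr\hat b-2\sum_{l}\delta_l\big(\pi_{J_l}\tr\Sigma_{J_l}(\rho)\pi_{J_l}\big)^{1/2}
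-\pi\tr\Sigma(\rho)\pi .
\]
By the minimax theorem, $\uR(\rho)=\max_\pi\uH(\pi,\rho)$, and the maximizer is $\kappa(\rho)$. The
function $\uH$ is continuous. In $\pi$ it is strictly concave, and it tends to $-\infty$ locally
uniformly in $\rho$. So $\kappa$ is continuous.

In $\rho$, the function $\uH$ is convex and smooth. Its gradient is jointly continuous, because the
$l$-th square root contributes $O(|\pi_{J_l}|)$ near $\pi_{J_l}=0$. Hence $\uR$ is convex. By
Danskin's theorem it is $C^1$, with $\nabla\uR(y)=\nabla_\rho\uH(\kappa(y),y)$. Now
\eqref{eq:tangent} follows from $H(\kappa(y),\theta)\ge\uH(\kappa(y),\rho)$ and the convexity of
$\uH(\kappa(y),\cdot)$.

For $\rho^*\in\Gamma^*$ we have $\nabla\uR(\rho^*)\cdot(\rho-\rho^*)\ge0$ on $\Gamma$. So
$H(\kappa(\rho^*),\cdot)\ge R^*$ on $\Theta$. For any $\rho\in\Gamma^*$, this shows that
$\kappa(\rho^*)$ maximizes $\uH(\cdot,\rho)$. Therefore $\kappa(\rho)=\kappa(\rho^*)$.
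\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:HC}]
The minimum of $\ks\tr b$ over $\Delta(\rho)$ is
$\ks\tr\hat b-\sum_l\delta_l\big((\ks)_{J_l}\tr\Sigma_{J_l}(\rho)(\ks)_{J_l}\big)^{1/2}$. In each of
the three cases, one point of $\Theta$ both minimizes $\ks\tr b$ and maximizes
$\ks\tr\Sigma(\rho)\ks$. For $p=1$ or $p=d$, take any $\rho$ that maximizes the latter. For a product
of intervals, take $\rho_{ij}$ at its upper bound if $(\ks)_i(\ks)_j\ge0$, and at its lower bound
otherwise.

A point of $\Theta^*$ minimizes $H(\ks,\cdot)$ by Lemma \ref{lem:tangent}, so it too attains both
extrema. At such a point $b=\Sigma(\rho)\ks$, and both quantities equal $R^*$. This proves
{\bf (HC)}. Finally, if {\bf (HC)} holds and $b=\Sigma(\rho)\ks$, then
$R(b,\rho)=\ks\tr\Sigma(\rho)\ks\le R^*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tests}}\label{app:tests}

Fix $\rho$, let $\mu_0$ attain \eqref{eq:I}, and put $F_0=\varphi_\rho/\varphi_{\mu_0}$. For
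$\mu\in\mathcal M$ and $0<t<1/2$, minimality gives
\[
\int\varphi_\rho\,t^{-1}\log\big(1+t(\varphi_\mu/\varphi_{\mu_0}-1)\big)\le0 .
\]
The factor multiplying $\varphi_\rho$ is at least $-2$. By Fatou's lemma as $t\to0$,
\begin{equation}\label{eq:RIPr}
\int F_0\varphi_\mu\le1,\qquad\mu\in\mathcal M .
\end{equation}
This is the usual property of the reverse information projection \cite{Li,GHK}.

For small $s>0$ let $F=(1-3s)\min(F_0,1/s)+s$. Then $\int F\varphi_\mu\le1-2s$ on $\mathcal M$. By
monotone convergence, $\liminf_{s\to0}\int\varphi_\rho\log F\ge I(\rho)$. Consider the compact convex
set of points
\[
\Big(\int(b'-\Sigma(\rho')\ks)\,d\mu,\ \int F\varphi_\mu\Big)\in\R^d\times\R,
\]
where $\mu$ ranges over all probability measures on $\Theta$. By Lemma \ref{lem:HC}, the first
component vanishes exactly when $\mu\in\mathcal M$. So this set meets the axis $\{0\}\times\R$, but
misses the half-line $\{0\}\times[1-s,\infty)$. A hyperplane that strictly separates it from the
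half-line cannot be vertical. Hence there is $v\in\R^d$ with
\[
\int F\varphi_{\rho'}\le1-s+2v\tr(b'-\Sigma(\rho')\ks)\qquad\text{on }\Theta .
\]
Thus $(F,v)$ is a test of some finite order.

The supremum of $\int\varphi_\rho\log F$ over all tests is therefore at least $I(\rho)$. Each of these
functions of $\rho$ is continuous. For each rational $t$, the union of the open sets
$\{\rho:\int\varphi_\rho\log F>t\}$ has a countable subcover. The tests occurring in these subcovers
form the required sequence. \qed

\subsection{Proofs of Propositions \ref{prop:p1} and \ref{prop:two}}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:p1}]
With $\hat\beta_i=\hat b_i/\sigma_i$, we have near $\rho=0$
\[
\sigma_i(\Sigma(\rho)^{-1}\hat b)_i=\hat\beta_i-\sum_{j\ne i}\rho_{ij}\hat\beta_j+O(|\rho|^2).
\]
Since $\hat b\neq0$, this rational function is not identically zero. Its zero set is null, and
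\eqref{eq:p1} gives the first claim.

The correlation marginal of any $\mu\in\mathcal M$ has its mean in $\Gamma^*$. Conversely, take a law on
$\Gamma$ with mean $\rho^*\in\Gamma^*$. By {\bf (HC)}, $\ks\tr\Sigma(\rho)\ks=R^*$ on its support. There
the affine function $b(\rho)=\hat b-\delta\,\Sigma(\rho)\ks/\sqrt{R^*}$ takes values in $\Delta(\rho)$. By
\eqref{eq:p1}, $b(\rho^*)=\underline b(\rho^*)$. So the law of $(b(\rho),\rho)$ belongs to $\mathcal M$.
Finally, $\Gamma^*=\arg\min_\Gamma S$ does not depend on $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
After scaling and a rotation, $\varphi_\rho$ is a product of centered Gaussian densities with variances
$1+\rho$ and $1-\rho$. For small $|t|$, Gaussian integration gives
\[
\int\frac{\varphi_\rho}{\varphi_\varrho}\,\varphi_{\varrho+t}
=\prod_{\pm}\Big(1-\frac{t(\rho-\varrho)}{(1\pm\varrho)^2}\Big)^{-1/2}.
\]
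This function of $t$ is strictly convex and equals $1$ at $0$. If the point mass at $\varrho$ attained
\eqref{eq:I}, the uniform law on $\{\varrho-t,\varrho+t\}$ would contradict \eqref{eq:RIPr}. This proves
the strict inequality.

The score $u=\partial_\rho\log\varphi_\rho|_{\rho=\varrho}$ is a quadratic polynomial. So
$\int u\varphi_{\rho'}$ is affine in $\rho'$, and equals $\mathcal J(\rho'-\varrho)$, where
$\mathcal J=\int u^2\varphi_\varrho=(1+\varrho^2)/(1-\varrho^2)^2$. Put $t=\rho-\varrho$ and
$F=\max(1+tu,1/2)$. The moments of $u$ are bounded uniformly over $\Gamma$. Hence
\[
\sup_{\mu\in\mathcal M}\int F\varphi_\mu\le1+O(|t|^3),\qquad
\int\varphi_\rho\log F=\tfrac12\mathcal Jt^2+O(|t|^3).
\]
By Jensen's inequality,
$\KL(\varphi_\rho\,|\,\varphi_\mu)\ge\int\varphi_\rho\log F-\log\int F\varphi_\mu$. This gives the lower
bound on $I(\rho)$. The upper bound is
$\KL(\varphi_\rho\,|\,\varphi_\varrho)=\frac12\mathcal Jt^2+O(|t|^3)$.
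\end{proof}

\subsection{Proof of Theorem \ref{thm:sharpe}}\label{app:sharpe}

All probabilities and expectations are under $\P^\theta$.

(i) In Phase 1, $|\pi_k-\ks|\le m^{-3}$. By Steps 4 and 5 of the proof of Theorem \ref{thm:cutoff}, and by
\eqref{eq:drift}, $\min(\tau,n)/n\le\vartheta+o(1)$ and $\max_{k\ge\tau}|\pi_k-\kappa(\rho)|=o(1)$ in
probability. Lemma \ref{lem:tangent} gives $H(\ks,\theta)\ge R^*$ and
$H(\kappa(\rho),\theta)\ge\uR(\rho)$. So by \eqref{eq:q}, the bounded product
$\prod_{k<n}q(\pi_k,\theta)$ is at most $e^{-K}+o(1)$ in probability. Now
\[
\Lambda_n^2=\Lambda_0^2\,M_n\prod_{k<n}q(\pi_k,\theta),\qquad
M_n=\prod_{k<n}\frac{(1-w\pi_k\tr\xi_{k+1})^2}{q(\pi_k,\theta)} .
\]
Each factor of $M_n$ has conditional mean $1$ and conditional second moment at most $1+Ch$. Thus $M_n$
has mean $1$ and is bounded in $L^2$. It follows that $\limsup\E\Lambda_n^2/\Lambda_0^2\le e^{-K}$, and
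\eqref{eq:SR} applies.

(ii) By \eqref{eq:SRid}, there is $a_n\in\R$ such that $Y_k=1-a_n(X_k-x_0)$ satisfies
$\E Y_n^2=1/(1+\SR(\alpha^n,\P^\theta)^2)$. Minimizing over the position held in one period gives
$\E[Y_{k+1}^2|\mathcal G_k]\ge Y_k^2/(1+h\uR(\rho))$. Hence
\begin{equation}\label{eq:Y}
\E Y_n^2\ \ge\ e^{-(n-k)h\uR(\rho)}\,\E Y_k^2 .
\end{equation}
If $\vartheta=0$, take $k=0$.

Otherwise fix $0<t<\vartheta$ and let $k=\lfloor tn\rfloor$. By the Cauchy--Schwarz inequality,
\[
|X_k-X_k^*|^2\le\sum_{i<k}|\alpha_i^n-\alpha^*_i|^2\ \sum_{i\le n}|\xi_i|^2 ,
\]
which tends to zero in probability by Theorem \ref{thm:cutoff}(i). From the product formula for
$\Lambda^*_k$, the variable $X_k^*-x_0$ converges in law to
\[
G=(c-x_0)\big(1-e^{-3s/2-\sqrt s\,N}\big),\qquad s=tTR^*,\quad N\sim\mathcal N(0,1).
\]
Here $G\neq0$ a.s., and $\min_a\E(1-aG)^2=e^{-s}$. Apply Fatou's lemma along subsequences on which
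$a_n$ converges in $[-\infty,\infty]$. It gives $\liminf\E Y_k^2\ge e^{-s}$. Insert this in
\eqref{eq:Y} and let $t\uparrow\vartheta$. We get $\liminf\E Y_n^2\ge e^{-K}$, which is the claim. \qed

\end{document}
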